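# A short proof that ignoring experiment effects attenuates correlation in a balanced multi-lab model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the correlation between two latent responses, each measured by equally many replicates in two experiments, under a homogeneous Gaussian random effects model. Franks, Csárdi, Drummond and Airoldi (2015) showed that, if the experiment effects are left out of the analysis, the posterior mean asymptotically does not exceed a nonnegative true correlation. Here, we give a short, self-contained proof for priors with full support. When the latent variance is estimated, shuffling the replicates turns the true covariance matrix into one that the mis-specified model fits exactly, and the limit can be read from its entries. Attenuation is strict when the correlation and the experiment variance are positive and each experiment has at least two replicates. An additional calculation gives the same conclusion when the latent variance is fixed at its true value.

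**Keywords:** attenuation; structured covariance; model mis-specification; permutation invariance; posterior concentration

## 1 Introduction

We consider the problem of estimating the correlation between mRNA and protein levels from noisy replicates. Noise attenuates the observed correlation (Spearman 1904), and replicates make a correction possible. However, replicates from the same experiment share part of their error. A model that treats them as exchangeable mistakes some of that error for signal, and corrects too little.

The main theoretical result of Franks et al. (2015, Theorem 2) makes this precise. Their proof diagonalizes the mis-specified covariance matrix, examines the likelihood at the boundary of the parameter space, and solves three score equations by matrix calculus. It then passes from the maximum likelihood estimator to the posterior mean through a general theorem of Bunke and Milhaud (1998). We know of no other published proof.

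Several related ideas are well established. The variance of an omitted level is known to be redistributed among the remaining levels (Tranmer and Steel 2001; Moerbeek 2004; Konstantopoulos 2007). Permutation-invariant normal models are fitted by averaging over the group (Andersson 1975), and Graczyk et al. (2022) note that this average is the Kullback–Leibler projection. Writing the normal likelihood in terms of $x-\log x$ is usually attributed to Watson (1964). Bounding the numerator and denominator of a posterior separately goes back to Schwartz (1965) and, for incorrect models, Berk (1966). We borrow these ideas, but assume none of these results.

### 1.1 Contributions of this work

We prove the theorem of Franks et al. in three short steps, in Appendix A.1. The limit, which is implicit in their Equations 50–51, comes from the probability that two replicates share an experiment. Convergence of the posterior mean comes from the inequality $\log x\le x/2$. The proof solves no score equation, needs no boundary analysis, and uses no limit theorem other than the strong law of large numbers.

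This proof, like theirs, lets the latent variance be estimated. The main text of their paper fixes that variance at one, a case that their calculation does not cover. We treat it in Appendix A.2, with the unit scaling factor that their proof assumes.

## 2 Methods

### 2.1 The true and the mis-specified model

Each gene $i=1,\dots,N$ is measured in $2n$ replicates, where $n\ge2$ is even. The first $n$ replicates measure one response, and the last $n$ measure the other. Within each response, they are split into two experiments of size $n/2$. With $l[j]$ and $k[j]$ denoting the response and the experiment of replicate $j$, the data follow

$$X_{i,j}=G\,L_{i,l[j]}+E_{i,k[j]}+R_{i,j}+\nu_j,\qquad G\ne0. \tag{1}$$

The pairs $(L_{i,1},L_{i,2})$, the experiment effects $E_{i,k}$ and the errors $R_{i,j}$ are independent, centered and normal. Each pair has unit variances and correlation $\psi$, while $\operatorname{Var}E_{i,k}=\xi\ge0$ and $\operatorname{Var}R_{i,j}=\theta>0$. We write $\Sigma$ for the covariance matrix of $\mathbf X_i=(X_{i,1},\dots,X_{i,2n})'$.

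The mis-specified model omits $E_{i,k}$ and sets the scaling factor to one. With noise variance $s>0$, latent variance $v>0$ and latent correlation $\rho\in[-1,1]$, its covariance matrix is

$$A(s,v,\rho)=sI_{2n}+v\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\otimes\mathbf 1_n\mathbf 1_n'. \tag{2}$$

This matrix is positive definite. Its entries are $s+v$ on the diagonal, $v$ for distinct replicates of one response, and $v\rho$ across responses.

### 2.2 Prior specifications

The offsets $\nu_j$ are either known or integrated out under a flat prior. The likelihood of $A$ is then proportional to

$$\exp\Big\{-\frac m2\big[\log\det A+\operatorname{tr}(S_NA^{-1})\big]\Big\}. \tag{3}$$

In the first case, $m=N$ and $S_N=N^{-1}\sum_i(\mathbf X_i-\nu)(\mathbf X_i-\nu)'$. In the second, $m=N-1$ and $S_N$ is the sample covariance matrix. Either way, $S_N\to\Sigma$ almost surely.

The prior $\Pi$ on the covariance parameters may be any probability measure that gives positive mass to every nonempty open subset of the parameter space. We write $\tilde\psi^{\rm PM}_N$ for the posterior mean of $\rho$.

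An improper prior with the same positivity property is also allowed, provided that the posterior is almost surely proper at some sample size $N_0$. We then take that posterior as $\Pi$. The remaining likelihood has the form (3), with $m-m_0$ in place of $m$ and $(mS_N-m_0S_{N_0})/(m-m_0)\to\Sigma$ in place of $S_N$, where $m_0$ is the value of $m$ at $N_0$. The proofs use only these limits, one sample path at a time.

## 3 Theory

Below, we state and discuss the results, and defer the proofs to the Appendix. Both results involve

$$p=\frac{n/2-1}{n-1},\qquad \delta=p\,\xi .$$

Here $p$ is the probability that two distinct replicates of a response, chosen at random, belong to the same experiment. Thus $\delta$ is the average covariance that the experiment effects contribute to such a pair.

### 3.1 Attenuation with an estimated latent variance

**Theorem 1.** *Let the data follow (1), and fit (2) with $s$, $v$ and $\rho$ unknown, under a prior as in Section 2.2. Then, almost surely,*

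$$\lim_{N\to\infty}\tilde\psi^{\rm PM}_N=\frac{\psi}{1+\delta/G^2}. \tag{4}$$

*In particular, the limit is at most $\psi$ when $\psi\ge0$. When $\psi>0$ and $n\ge4$, it equals $\psi$ if and only if $\xi=0$.*

The case $G=1$, $\psi\ge0$ is the setting of the proof in Franks et al. (2015, Appendix A.2). Their statement leaves the provisos on $\psi$ and $n$ implicit, and Equation 4 shows that these are necessary. If $\psi=0$ or $n=2$, equality holds for every $\xi$. If $\psi<0$, attenuation toward zero reverses the inequality.

### 3.2 Attenuation with a fixed latent variance

Franks et al. regard $v=1$ as a special case of their calculation. However, for $G=1$ the unrestricted fit converges to $v=1+\delta$, so the restriction needs its own argument.

**Theorem 2.** *Let the data follow (1) with $G=1$, and fit (2) with $v=1$ and with $s$ and $\rho$ unknown, under a prior as in Section 2.2. Then, almost surely,*

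$$\lim_{N\to\infty}\tilde\psi^{\rm PM}_N=\frac{\psi}{1+\kappa},$$

*where the constant $\kappa\ge0$ vanishes if and only if $\delta=0$. The last two assertions of Theorem 1 therefore hold here as well.*

The assumption $G=1$ says that the variance is fixed at its true value. It cannot simply be dropped, as we show in Appendix A.3.

## 4 Discussion

The mis-specified likelihood is blind to which replicates came from which experiment. It therefore sees only the average covariance within a response, which the experiment effects inflate by $\delta$, and the covariance across responses, which they leave unchanged. Theorem 1 is the ratio of the second quantity to the first.

The design enters the proof of Theorem 1 only through $p$. If the $n$ replicates of each response are split into experiments of sizes $n_1,\dots,n_K$, then Equation 4 holds with $p=\sum_k n_k(n_k-1)/\{n(n-1)\}$.

This extension permits a numerical check. Franks et al. (2015, Section 4.2) simulate four experiments of four replicates per response, with $G=1$ and $\xi=0.6$, so that $p=1/5$ and $\delta=0.12$. For $\psi=0.5$, $0.8$ and $0.9$, Equation 4 gives $0.446$, $0.714$ and $0.804$. The estimates in their Table 4 are $0.45$, $0.71$ and $0.80$.

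## A Proofs

### A.1 Theorem 1

**Proof.** Fix a sample path on which $S_N\to\Sigma$.

*Step 1. Shuffle the replicates.* Let $P$ be a uniformly random permutation matrix that permutes the replicates within each response, and put $C=\mathbb E[P\Sigma P']$. Shuffling does not change the diagonal entries of $\Sigma$, which equal $G^2+\xi+\theta$, or the entries across responses, which equal $G^2\psi$. Every other entry becomes $G^2+\xi$ with probability $p$, and $G^2$ otherwise. Hence

$$C=A\Big(\theta+\xi-\delta,\;\;G^2+\delta,\;\;\frac{\psi}{1+\delta/G^2}\Big). \tag{5}$$

Every matrix $A$ of the form (2) is unchanged by shuffling, so $\operatorname{tr}(\Sigma A^{-1})=\operatorname{tr}(P\Sigma P'A^{-1})$. Taking expectations gives

$$\operatorname{tr}(\Sigma A^{-1})=\operatorname{tr}(CA^{-1}). \tag{6}$$

*Step 2. Compare the likelihood with its limit.* Put $h(x)=x-\log x$. Let $x_1,\dots,x_{2n}>0$ be the eigenvalues of $C^{1/2}A^{-1}C^{1/2}$, and define

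$$F(A)=\sum_r h(x_r)=\operatorname{tr}(CA^{-1})+\log\det A-\log\det C .$$

By (6), the likelihood (3) is proportional to $e^{-mF_N/2}$, where $F_N(A)=F(A)+\operatorname{tr}\{(S_N-\Sigma)A^{-1}\}$.

Since $C$ is positive definite and $S_N\to\Sigma$, there are $\varepsilon_N\to0$ with $-\varepsilon_NC\preceq S_N-\Sigma\preceq\varepsilon_NC$ in the positive semidefinite order. The inequality $\log x\le x/2$ gives $x\le2h(x)$. Therefore, for every $A$,

$$|F_N(A)-F(A)|\le\varepsilon_N\sum_rx_r\le2\varepsilon_NF(A). \tag{7}$$

*Step 3. Bound the posterior.* Let $\mu$ be the infimum of $F$ over the parameter space, and let $\mu<a<b$. The set $\{F<a\}$ is open and nonempty, so it has positive prior mass. By (7), for large $N$,

$$\Pi(F\ge b\mid\text{data})\le\frac{e^{-m(1-2\varepsilon_N)b/2}}{\Pi(F<a)\,e^{-m(1+2\varepsilon_N)a/2}}\longrightarrow0. \tag{8}$$

Now $h\ge1$, and $h(x)\to1$ only if $x\to1$. Since $C$ belongs to the model by (5), we have $\mu=F(C)=2n$, and the sets $\{F<b\}$ shrink to $C$ as $b\downarrow\mu$. By (8), the posterior concentrates at $C$. The parameter $\rho$ is bounded, and it is continuous at $C$, being a ratio of two entries of $A$. Its posterior mean thus converges to its value in (5), which proves (4).

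Finally, $p>0$ exactly when $n\ge4$, which gives the equality case. ∎

### A.2 Theorem 2

**Proof.** The derivation of (8) did not require $C$ to belong to the parameter space. It therefore remains only to minimize $F$ subject to $v=1$.

The matrices (2) have common eigenvectors. Their eigenvalues are $s+nv(1\pm\rho)$ on $(\mathbf 1_n',\pm\mathbf 1_n')'$, and $s$ on the orthogonal complement. Write

$$c=\theta+\xi-\delta,\qquad a_\pm=c+n(1+\delta\pm\psi),\qquad\lambda_\pm=s+n(1\pm\rho).$$

Then

$$F(s,\rho)=h(a_+/\lambda_+)+h(a_-/\lambda_-)+(2n-2)\,h(c/s). \tag{9}$$

Consider this function on the open convex set $U=\{(s,\rho):s,\lambda_+,\lambda_->0\}$, which contains the parameter space. Its sublevel sets are compact, because $h\to\infty$ at $0$ and at $\infty$. In particular, it has a minimizer in $U$.

The derivative of $\lambda\mapsto h(a/\lambda)$ is $(\lambda-a)/\lambda^2$. At any critical point of (9), there is therefore a number $t$ with

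$$a_\pm=\lambda_\pm+t\lambda_\pm^2,\qquad c=s-\frac{ts^2}{n-1}.$$

Forming $a_++a_--2c$ and $a_+-a_-$ gives

$$2n\delta=t\Big(\lambda_+^2+\lambda_-^2+\frac{2s^2}{n-1}\Big),\qquad\psi=\rho\,\{1+2t(s+n)\}. \tag{10}$$

Thus $\rho=\psi/(1+\kappa)$, where $\kappa=2t(s+n)\ge0$ vanishes exactly when $\delta=0$. In particular $|\rho|\le1$, so every critical point lies in the parameter space.

For uniqueness, we use the scalar form of a convexity observation of Zwiernik et al. (2017, Proposition 3.1). At a critical point, $|\rho|\le1$ gives $\lambda_\pm\ge s$, so (10) yields $\delta\ge ts^2/(n-1)=s-c$. Also $\delta<c$, because $p<1/2$. Together with $t\ge0$, this places every critical point in the convex set

$$U\cap\{s<2c,\ \lambda_+<2a_+,\ \lambda_-<2a_-\}.$$

The second derivative of $\lambda\mapsto h(a/\lambda)$ is $(2a-\lambda)/\lambda^3$, so $F$ is strictly convex on this set. Hence there is exactly one critical point.

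By compactness, the sets $\{F<b\}$ shrink to this point as $b\downarrow\mu$. Equation 8 and the boundedness of $\rho$ complete the proof. ∎

### A.3 The assumption $G=1$ in Theorem 2

Keep $v=1$, and take $\xi=0$, $\psi=1/2$ and $G^2=\theta=\eta$, with $\eta$ small. Then (9) holds with $c=\eta$ and $a_\pm=\eta\{1+n(1\pm\tfrac12)\}$.

As $\eta\to0$, we have $F(\eta,1)=\log(1/\eta)+O(1)$. On $|\rho|\le3/4$, however, $\lambda_\pm\ge n/4$, so $F\ge2\log(1/\eta)-O(1)$ uniformly in $s$. Moreover, for $\rho<0$,

$$F(s,\rho)-F(s,-\rho)=(a_+-a_-)(1/\lambda_+-1/\lambda_-)>0 .$$

For small $\eta$, every minimizer over the parameter space therefore has $\rho>3/4$. By compactness and (8), $\liminf_N\tilde\psi_N^{\rm PM}\ge3/4>\psi$ almost surely. Fixing the latent variance at a wrong value can thus inflate the correlation.
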